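# Quantile Propagation for Log-Concave Gaussian Process Models: A Unique Fixed Point, a Convergent Algorithm, and No Variance Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile propagation (QP) replaces the moment matching of expectation propagation (EP) by an $L^2$ Wasserstein projection. We study the fixed points of QP for Gaussian process models with factorized log-concave likelihoods, fixed hyper-parameters and exact one-dimensional projections. We show that: (1) the projection satisfies a sharp differential inequality, which turns QP into a monotone operator problem; (2) QP has exactly one fixed point whenever the posterior exists and no log-likelihood is affine, for every kernel matrix with positive diagonal; (3) under the same assumptions, a single-loop algorithm with no tuning parameter reaches this point at a linear, problem-dependent rate from every initialization, at the cost of one parallel QP sweep per iteration; (4) the variance ordering between QP and EP, known for one update and left open for fixed points, fails by an unbounded factor. The counterexamples are probit classification problems with a squared exponential kernel and growing input dimension. At one training input, EP's variance is asymptotically exact and QP's is too large, or too small, by any prescribed factor.

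## 1 Introduction

**Gaussian Process Models and Propagation Algorithms.** A Gaussian process (GP) prior with a non-Gaussian likelihood gives an intractable posterior. EP (Opper and Winther, 2000; Minka, 2001) replaces each likelihood factor by a Gaussian site and adjusts the sites until they are mutually consistent. The approximation is thus defined by a system of nonlinear equations. To use it as an estimator, one wants to know that the system has a solution, that it has only one, and that the solution can be found.

**Wasserstein Projection.** Zhang et al. (2020) introduced QP, whose local step matches quantile functions. They showed that, from a common cavity distribution, QP returns the same mean as EP and no larger a variance. These facts concern one update. They do not address existence, uniqueness or computation of the fixed point, and the conference version of that paper (Sec. 4.3) leaves the variance comparison at fixed points open. The usual route to convergent versions of EP goes through its free energy. It does not carry over, because the response of quantile matching to a change of cavity is not symmetric.

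**Contributions.** We answer these questions for log-concave likelihoods (Assumption 1). We need no smoothness, weak coupling or large-sample limit for the positive results.

First, in Sec. 4, we prove a sharp inequality for the response of the Wasserstein projection to its cavity. This is the main technical step.

Second, in Sec. 5, we deduce that the local and global halves of QP are monotone in means and log standard deviations, and that QP has exactly one fixed point.

Third, in Sec. 6, we give an algorithm that converges to this point linearly from every start. It uses the ordinary QP projection and the ordinary Gaussian solve, and combines their outputs differently. We make no convergence claim for the original undamped sweep.

Finally, in Sec. 7, we answer the variance question negatively, for the probit likelihood and the kernel family used by Zhang et al.

## 2 Related Work

**Fixed points of EP** are stationary points of a free energy (Minka, 2001). Double-loop algorithms are built on this energy (Heskes and Zoeter, 2002; Opper and Winther, 2005; Seeger and Nickisch, 2011). Dehaene and Barthelmé (2015, 2018) bound the error of EP, raise the question of uniqueness, and show that the iteration can be unstable. Fletcher et al. (2016) relate EP-type algorithms to operator splitting. We know of no earlier uniqueness or convergence theorem for QP.

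The **Wasserstein projection** onto univariate Gaussians underlies the normality test of del Barrio et al. (1999). Wang and Wei (2026) study it in several dimensions. We take the univariate update of Zhang et al. as the definition of QP. We use neither their multivariate locality theorem nor their coordinate descent interpretation.

Several of our **tools** are borrowed. We use the covariance representation of Helffer and Sjöstrand (1994). For moment matching, the counterpart of our main inequality is a symmetric variance bound of the kind proved by Cordero-Erausquin et al. (2004). The integrations in Lemma 1 follow a standard technique for transport maps and Stein kernels (Kolesnikov, 2013; Klartag, 2014). Lemma 4 uses geodesic convexity as in Wiesel (2012). Our algorithm adapts the separating hyperplane of projective splitting (Eckstein and Svaiter, 2008) and, like double-loop EP, stores marginals separately from sites.

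## 3 Prerequisites

In this section we fix the model, define the fixed points, and collect some one-dimensional identities.

### 3.1 Gaussian Process Models

The latent vector $\boldsymbol f\in\mathbb R^N$ has prior $\mathcal N(0,K)$, where $K$ is positive semidefinite with positive diagonal. The likelihood factors are $p(y_i|f_i)=e^{-U_i(f_i)}$. Hyper-parameters are fixed.

**Assumption 1.** *Each $U_i:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex, its domain has nonempty interior $J_i$, and it is not an affine function on $\mathbb R$. The evidence $p(\mathcal D)$ is positive.*

This covers probit, logistic, step, Laplace and log-link Poisson likelihoods. Positive evidence gives a vector $\boldsymbol f^0\in\operatorname{range}K$ with $f_i^0\in J_i$ for every $i$.

### 3.2 Quantile Propagation

Write the sites as $t_i(f)\propto\exp(b_if-\lambda_if^2/2)$ and let $\Lambda=\operatorname{diag}(\lambda_i)$. The approximate posterior is
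$$q=\mathcal N(\mu,\Sigma),\qquad \Sigma=(I+K\Lambda)^{-1}K,\qquad \mu=\Sigma b.\tag{1}$$
The cavity is $q(f_i)/t_i(f_i)\propto\exp(\bar b_if_i-\bar\lambda_if_i^2/2)$. The tilted distribution $\tilde q_i$ is proportional to the cavity times $e^{-U_i}$.

Let $\phi$ and $\Phi$ be the standard normal density and CDF. For $X\sim\tilde q$ with CDF $F$, put $S=\Phi^{-1}\circ F$. The $L^2$ Wasserstein projection of $\tilde q$ onto the Gaussians is $\mathcal N(\mu,\sigma^2)$ with (Zhang et al., 2020)
$$\mu=\mathbb EX,\qquad \sigma=\mathbb E[XS(X)]=\int\phi(S(x))\,dx.\tag{2}$$

**Definition 1.** *A QP fixed point is a choice of $(b,\lambda)$ for which $q$ is a probability distribution, every $\bar\lambda_i>0$, and the projection (2) of every $\tilde q_i$ equals $q(f_i)$. An EP fixed point is defined in the same way with $\sigma^2=\operatorname{Var}X$.*

### 3.3 Covariance Identities

Call $\tilde q=e^{-V}$ *regular* if $V$ is smooth and $0<\inf V''\le\sup V''<\infty$. Then $S$ and $T=S^{-1}$ are Lipschitz (Caffarelli, 2000). For smooth $f$ with polynomially bounded derivative, define
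$$\mathcal Gf'(x)=\operatorname{Cov}\big(f(X),\mathbf 1_{X>x}\big)/\tilde q(x).$$
The function $g=\mathcal Gf'$ and its first two derivatives grow at most polynomially. Differentiation and integration by parts give
$$V'g-g'=f-\mathbb Ef,\qquad \operatorname{Cov}(f,\psi)=\mathbb E[g\psi'],\tag{3}$$
$$\mathbb E[\psi f']=\mathbb E[\psi'g'+V''\psi g],\tag{4}$$
whenever $\psi$ and $\psi'$ grow at most polynomially. By (3), $\mathcal G$ is symmetric in $L^2(\tilde q)$.

The *Stein kernel* is $\tau=\mathcal G1>0$. It satisfies the weighted Poincaré inequality
$$\operatorname{Var}\psi\le\mathbb E[\tau\psi'^2].\tag{5}$$
To see this, apply Cauchy–Schwarz to Hoeffding's formula
$$\operatorname{Var}\psi=\iint\operatorname{Cov}(\mathbf 1_{X>x},\mathbf 1_{X>y})\,\psi'(x)\psi'(y)\,dx\,dy,$$
whose kernel is nonnegative with marginal $\tau\tilde q$.

## 4 Response of the Wasserstein Projection

In this section we determine how the projection moves when the cavity changes. Let
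$$\tilde q(x)\propto\exp\big(\bar bx-\alpha x^2/2-U(x)\big),$$
where $\alpha>0$ and $U$ is convex and finite on some open interval. Let $(\mu,\sigma)$ be its projection. Multiply $\tilde q$ by
$$\exp\big(\varepsilon[A(x-\mu)+B(x-\mu)^2/2]\big)$$
and renormalize. Let $\dot\mu,\dot\sigma$ be the derivatives of the projection at $\varepsilon=0$. They exist by Appx. A.

**Theorem 1.** *(a) For all $A,B\in\mathbb R$,*
$$A\dot\mu+B\sigma\dot\sigma\ \ge\ \alpha\,(\dot\mu^2+2\dot\sigma^2).\tag{6}$$
*(b) $\sigma^2\le\operatorname{Var}X\le\frac54\sigma^2$.*

*(c) If $U$ is not affine on $\mathbb R$, then $\alpha\sigma^2<1$. If also $B=1$ and $\dot\mu=0$, then $0<2\alpha\dot\sigma<\sigma$.*

For $U=0$, (6) is an equality for all $A,B$, so it is sharp.

We prove the theorem for regular $\tilde q=e^{-V}$ with $\inf V''>\alpha$, and remove this restriction in Appx. A. By translating and scaling, assume $\mu=0$ and $\sigma=1$. Put
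$$Z=S(X),\quad u=1/S',\quad s=\mathbb EX^2=\mathbb E\tau,\quad D=\mathbb Eu^2,\quad Q=\mathbb E\tau^2,\quad \beta=s-\alpha s^2.$$
Since $\int_x^\infty S\tilde q=\phi(S(x))=u(x)\tilde q(x)$, we have $u=\mathcal GS'$. Hence $\mathbb Eu=\mathbb E[XZ]=1$ and $\mathbb E(X-Z)^2=s-1$.

### 4.1 Distance from the Gaussian

**Lemma 1.** *We have $\alpha<1$. Define $\omega\in(0,\frac14)$ by $\alpha=(1-4\omega)/(1+2\omega)^2$. Then*
$$D\le1+2\omega,\qquad 1\le s\le1+\omega,\qquad \frac{\alpha Q}{s}\le1-2\omega,\qquad \operatorname{Var}\tau\le\frac{s\beta}{1+2\alpha}.$$

*Proof.* Eqn. (4) with $g=u$ and $\psi=u^3$ gives
$$D=3\,\mathbb E(uu')^2+\mathbb E[V''u^4].$$
Here $u(X)=T'(Z)$ and $(uu')(X)=T''(Z)$. The Gaussian Poincaré inequality gives $\mathbb ET''(Z)^2\ge D-1$, and $\mathbb Eu^4\ge D^2$. Therefore $2D+\alpha D^2<3$. As $D\ge1$, this yields $\alpha<1$ and $D\le1+2\omega$.

The function $T(z)-z$ is orthogonal to the Hermite polynomials of degrees 0 and 1. Hence
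$$s-1\le\tfrac12\,\mathbb E(T'(Z)-1)^2=\tfrac12(D-1)\le\omega.$$

Next, (4) with $g=\tau$ and $\psi=\tau^2$ gives $Q=2\mathbb E[\tau\tau'^2]+\mathbb E[V''\tau^3]$. By (5) and $\mathbb E\tau^3\ge Q^2/s$,
$$Q+\alpha Q^2/s\le2s^2.\tag{7}$$
With $y=\alpha Q/s$, this gives
$$y+y^2\le2\alpha s\le2(1-4\omega)\le(1-2\omega)+(1-2\omega)^2,$$
so $y\le1-2\omega$. Substituting $Q=s^2+\operatorname{Var}\tau$ in (7) gives $(1+2\alpha s)\operatorname{Var}\tau\le s\beta$. The last claim follows because $s\ge1$. □

### 4.2 A Lower Bound on the Scale Response

Let $m=\mathbb E[\tau X]/s$ and $\xi=\mathcal G(x-m)$. By symmetry of $\mathcal G$, we have $\mathbb E\xi=\mathbb E[\tau(X-m)]=0$.

**Lemma 2.** $\mathbb E[\xi Z]\ge s^2/12$.

*Proof.* Put $\zeta=\xi/\tau$ and $\chi=\zeta'$. We first show that $\chi\ge\frac14$.

By (3), $V'\tau-\tau'=x$ and $V'\xi-\xi'=P(x)$, where $P(x)=(x^2-s)/2-mx$. These identities and two differentiations give
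$$\tau\chi=x\zeta-P,\tag{8}$$
$$\tau\chi'+\tau'\chi=\zeta+x\chi-(x-m),\tag{9}$$
$$\tau\chi''+(2\tau'-x)\chi'=(3-V''\tau-V'\tau')\chi-1.\tag{10}$$
In (10) we used $\tau''=V''\tau+V'\tau'-1$. Inserting the definitions of $\tau$ and $\xi$ in (8) gives
$$\chi(x)=\frac{\tilde q(x)\,\mathbb E[(X-x)_+(xX+s)]}{2\,\big(\mathbb E[X\mathbf 1_{X>x}]\big)^2}.$$
Thus $\chi>0$ for $x\ge0$. If $x>0$ lies beyond the mode, the density on $(x,\infty)$ is at most $\tilde q(x)$. Then $\tilde q(x)\mathbb E(X-x)_+\ge\frac12\Pr(X>x)^2$, and
$$\chi(x)\ge\frac{x^2}{4\big(x+\mathbb E[X-x\mid X>x]\big)^2}.$$
The conditional mean here is nonincreasing in $x$ by log-concavity, so $\liminf_{x\to\infty}\chi\ge\frac14$. Reflection gives the same conclusions for $x\le0$ and $x\to-\infty$.

If $\inf\chi<\frac14$, the infimum is therefore attained at a point where $0<\chi<\frac14$, $\chi'=0$ and $\chi''\ge0$. Eliminating $\zeta$ between (8) and (9) at that point gives
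$$\tau=x\tau'-x^2+\frac{x^2+s}{2\chi}>x\tau'+x^2.$$
Since $V'\tau=\tau'+x$, it follows that
$$\tau(1+V'\tau')=\tau+\tau'^2+x\tau'>(\tau'+x)^2\ge0.$$
So $3-V''\tau-V'\tau'<4$, and the right side of (10) is negative. The left side is nonnegative, a contradiction. Hence $\chi\ge\frac14$.

Under the probability density $\tau\tilde q/s$, the function $\zeta-(x-m)/4$ is nondecreasing with mean zero. Its covariance with the increasing function $S$ is nonnegative, so
$$4\,\mathbb E[\xi Z]\ge\mathbb E[\tau(X-m)Z].$$
Also, (9) says that $(\tau^2\tilde q\chi)'=\tau\tilde q\,(\zeta-(x-m))$. Integrating against $S$ gives
$$\mathbb E[\tau(X-m)Z]-\mathbb E[\xi Z]=\mathbb E[\tau^2\chi/u]\ge\frac{(\mathbb E\tau)^2}{4\,\mathbb Eu}=\frac{s^2}4.$$
The last two displays give $3\,\mathbb E[\xi Z]\ge s^2/4$. □

### 4.3 Proof of Theorem 1

Write $g_Z=\mathbb E[gZ]$ and $g_X=\mathbb E[gX]$, and consider the quadratic form
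$$\mathcal E(g)=\mathbb E[g'^2+V''g^2]-\alpha(\mathbb Eg)^2\ \ge\ \mathbb Eg'^2+\alpha\operatorname{Var}g.$$
By (3), $g_Z=\mathbb E[ug']$ and $g_X=\mathbb E[\tau g']$. Also $g_Z^2\le\operatorname{Var}g$ and $g_X^2\le s\operatorname{Var}g$. Cauchy–Schwarz therefore gives
$$\mathcal E(g)\ge(1/D+\alpha)\,g_Z^2,\qquad \mathcal E(g)\ge(1/Q+\alpha/s)\,g_X^2.$$
Put $\vartheta^2=(1-4\omega)/(1-\omega)<1$. By Lemma 1,
$$2\alpha g_Z^2\le\vartheta^2\,\mathcal E(g),\qquad 2\alpha g_X^2\le\frac{(1+\omega)(1-2\omega)}{1-\omega}\,\mathcal E(g)\le\mathcal E(g).\tag{11}$$

By (4), $\tau$ and $\xi$ are $\mathcal E$-orthogonal, with $\mathcal E(\tau)=\beta>0$ and $\mathcal E(\xi)=\xi_X>0$. Restricting (11) to their span gives
$$2\alpha\Big(\frac{\tau_Z^2}\beta+\frac{\xi_Z^2}{\xi_X}\Big)\le\vartheta^2,\qquad 2\alpha\Big(\frac{\tau_X^2}\beta+\xi_X\Big)\le1.$$
A further application of Cauchy–Schwarz gives
$$2\alpha\Big(\frac{|\tau_Z\tau_X|}{\beta}+\xi_Z\Big)\le\vartheta.\tag{12}$$

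The asymmetry of the response is $\eta=\tau_X-\tau_Z=\operatorname{Cov}(\tau,X-Z)$. It satisfies $\eta^2\le(s-1)\operatorname{Var}\tau$. Lemmas 1 and 2 give
$$\frac{\eta^2}{4\beta\xi_Z}\le\frac{3(s-1)}{s(1+2\alpha)}\le\frac{3\omega(1+2\omega)^2}{(1+\omega)(3-4\omega+4\omega^2)}\le\omega+6\omega^2\le1-\vartheta.\tag{13}$$
The third inequality reduces to $5-18\omega+4\omega^2+24\omega^3\ge0$, which holds for $\omega\le\frac14$. The fourth follows from
$$(1-\omega)(1-\omega-6\omega^2)^2-(1-4\omega)=\omega\big[(1-9\omega+23\omega^2)+12\omega^3(2-3\omega)\big]\ge0.$$

Differentiating (2) gives $\dot\mu=\mathbb Eg$ and $\dot\sigma=g_Z$, where
$$g=\mathcal G(A+Bx)=c\,\tau+B\xi,\qquad c=A+Bm.$$
So the left side of (6) minus its right side equals
$$\beta c^2-\eta\,cB+\xi_ZB^2-2\alpha(c\,\tau_Z+B\xi_Z)^2.$$
The coefficient of $B^2$ is $\xi_Z(1-2\alpha\xi_Z)$, which is positive by Lemma 2 and (12). The determinant of this form in $(c,B)$ is
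$$\beta\xi_Z\Big[1-2\alpha\Big(\xi_Z+\frac{\tau_Z\tau_X}\beta\Big)-\frac{\eta^2}{4\beta\xi_Z}\Big],$$
which is nonnegative by (12) and (13). This proves (a).

Part (b) and the bound $\alpha<1$ are in Lemma 1. If $\dot\mu=0$ and $B=1$, then $c=0$ and $\dot\sigma=\xi_Z$. In the original units, Lemma 2 and (12) give
$$\dot\sigma\ge\sigma^3/12,\qquad 2\alpha\dot\sigma\le\vartheta\sigma,\tag{14}$$
which proves (c). □

## 5 The Unique Fixed Point

In this section we derive two global inequalities of opposite sign, one for the local step and one for the Gaussian step. Assumption 1 is in force.

### 5.1 Coordinates

Describe a site and a cavity by their product $\mathcal N(\mu_i,e^{2\ell_i})$ and two further numbers $a_i\in\mathbb R$ and $h_i\in(0,1)$:
$$\lambda_i=h_ie^{-2\ell_i},\qquad b_i=\lambda_i\mu_i+a_i,\qquad \bar\lambda_i=(1-h_i)e^{-2\ell_i},\qquad \bar b_i=\bar\lambda_i\mu_i-a_i.\tag{15}$$
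A *state* is $z=(\mu,\ell,a,h)\in\mathbb R^{3N}\times(0,1)^N$.

- A state is *global* if the $\mathcal N(\mu_i,e^{2\ell_i})$ are the marginals of the posterior (1) formed from its sites.
- A state is *local* if they are the projections of the tilted distributions formed from its cavities.

By Theorem 1(c), every fixed point has all $\lambda_i>0$. Hence the fixed points are exactly the states that are both global and local. For two states define
$$[z,z']=(a-a')\cdot(\mu-\mu')-(h-h')\cdot(\ell-\ell').$$

### 5.2 The Local Step

**Lemma 3.** *For each $(\mu,h)\in\prod_iJ_i\times(0,1)^N$ there is exactly one local state with these coordinates. Any two local states satisfy $[z,z']\le0$.*

*Proof.* It suffices to treat one site. For fixed $\bar\lambda$, the map $\bar b\mapsto\mu$ has derivative $\operatorname{Var}X>0$ and range $J$.

Now fix $\mu$. By Theorem 1(c), both $\sigma$ and $h=1-\bar\lambda\sigma^2$ have strictly negative derivatives in $\bar\lambda$. By Appx. B, $h\to1$ as $\bar\lambda\to0$, and $h\to0$ as $\bar\lambda\to\infty$. So $(\bar b,\bar\lambda)\mapsto(\mu,h)$ is a $C^1$ diffeomorphism onto the convex set $J\times(0,1)$.

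Along a curve of cavities, the tilt in Theorem 1 has $A=\dot{\bar b}-\mu\dot{\bar\lambda}$ and $B=-\dot{\bar\lambda}$. By (15),
$$\dot a=\bar\lambda\dot\mu-A,\qquad \dot h=B\sigma^2-2\bar\lambda\sigma\dot\sigma,\qquad \dot\ell=\dot\sigma/\sigma.$$
Thus (6) states that $\dot a\dot\mu-\dot h\dot\ell\le0$. Integrate this along the segment from $(\mu,h)$ to $(\mu',h')$, on which $\dot\mu$ and $\dot h$ are constant. □

### 5.3 The Gaussian Step

Write $K=LL^{\mathsf T}$, where $L$ has full column rank and rows $L_i^{\mathsf T}$. For a global state put $\Gamma=(I+L^{\mathsf T}\Lambda L)^{-1}$. Then $e^{2\ell_i}=L_i^{\mathsf T}\Gamma L_i$ and $\mu=Ka$. Let $\ell_i^K=\frac12\log K_{ii}$, so that $\ell_i\le\ell_i^K$.

**Lemma 4.** *For global states $z,z'$ and $E=\log(\Gamma^{-1/2}\Gamma'\Gamma^{-1/2})$,*
$$[z,z']\ge(a-a')^{\mathsf T}K(a-a')+\tfrac12\operatorname{tr}\Gamma(e^E-I-E)\ge0.\tag{16}$$
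*Moreover, $h\cdot(\ell^K-\ell)\ge\max_i(\ell_i^K-\ell_i)-N/2$.*

*Proof.* Let $\mathcal J(Y)=\frac12\operatorname{tr}Y-\frac12\log\det Y$. The function
$$Y\mapsto\mathcal J(Y)+\tfrac12\sum_ih_i\log(L_i^{\mathsf T}YL_i)$$
has gradient $\frac12(I-\Gamma^{-1}+L^{\mathsf T}\Lambda L)=0$ at $Y=\Gamma$. Along $Y_t=\Gamma^{1/2}e^{tE}\Gamma^{1/2}$, the log-determinant is affine in $t$ and each $\log(L_i^{\mathsf T}Y_tL_i)$ is convex. Comparing with the tangent at $t=0$ gives
$$\mathcal J(\Gamma')-\mathcal J(\Gamma)+h\cdot(\ell'-\ell)\ge\tfrac12\operatorname{tr}\Gamma(e^E-I-E)\ge0.\tag{17}$$
Adding the same inequality with the states exchanged, and using $\mu=Ka$, gives (16).

Eqn. (17) also holds for $\Gamma'=I$ and $\ell'=\ell^K$. Since $\Gamma\preceq I$, it gives
$$h\cdot(\ell^K-\ell)\ge\mathcal J(\Gamma)-\mathcal J(I)\ge-N/2-\tfrac12\log\lambda_{\min}(\Gamma).$$
Finally, $e^{2\ell_i}\ge\lambda_{\min}(\Gamma)K_{ii}$ for every $i$. □

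### 5.4 Existence and Uniqueness

For any state $z$, let $z^{\rm gl}$ be the global state with the same sites, and $z^{\rm lo}$ the local state with the same cavities. Their means and log standard deviations come from (1) and (2). Their other coordinates are, componentwise,
$$\begin{aligned}a^{\rm gl}&=a-\lambda(\mu^{\rm gl}-\mu),& h^{\rm gl}&=h\,e^{2(\ell^{\rm gl}-\ell)},\\ a^{\rm lo}&=a+\bar\lambda(\mu^{\rm lo}-\mu),& 1-h^{\rm lo}&=(1-h)\,e^{2(\ell^{\rm lo}-\ell)}.\end{aligned}\tag{18}$$
The fixed points are the zeros of the $C^1$ map
$$\boldsymbol e(z)=(\mu^{\rm gl}-\mu,\ \ell^{\rm gl}-\ell,\ \mu^{\rm lo}-\mu,\ \ell^{\rm lo}-\ell)\in\mathbb R^{4N}.$$

**Theorem 2.** *Under Assumption 1, QP has exactly one fixed point $z^\star$. The Jacobian of $\boldsymbol e$ at $z^\star$ is invertible.*

*Proof.* **(a) Uniqueness.** Two fixed points satisfy $[z,z']=0$ by Lemmas 3 and 4. Then (16) forces $K(a-a')=0$ and $\Gamma=\Gamma'$, so $\mu=\mu'$ and $\ell=\ell'$. At fixed mean, the projected $\sigma$ is strictly decreasing in $\bar\lambda$. Hence the cavities agree, and so do the sites.

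**(b) Invertibility.** Let $z(\varepsilon)=z^\star+\varepsilon\dot z$ with $\dot z$ in the kernel of the Jacobian. By (18), both $z^{\rm gl}(\varepsilon)$ and $z^{\rm lo}(\varepsilon)$ equal $z(\varepsilon)+o(\varepsilon)$. Therefore
$$0\le[z^\star,z^{\rm gl}(\varepsilon)]=[z^\star,z^{\rm lo}(\varepsilon)]+o(\varepsilon^2)\le o(\varepsilon^2).$$
By (16), $K\dot a=0$ and the derivative of $\Gamma$ vanishes, so $\dot\mu=\dot\ell=0$. At each site, Theorem 1(c) then forces $B=0$, and $\dot\mu=A\operatorname{Var}X$ forces $A=0$. So the cavities have zero derivative, and (15) gives $\dot a=\dot h=0$.

**(c) Existence.** Replace $K$ by $K_t=(1-t)K+tI$ for $t\in[0,1]$. At $t=1$ the coordinates are independent, and one projection per site gives a fixed point. The set of $t$ with a fixed point is open, by (b) and the implicit function theorem. We show that it is closed. All bounds below are uniform in $t$.

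Choose $\delta>0$ with $f_i^0\pm\delta\in J_i$ for all $i$. Given a fixed point $z$ for $K_t$, let $z'$ be the local state with
$$\mu_i'=f_i^0-\delta\operatorname{sign}a_i,\qquad h_i'=1/(2N).$$
Only finitely many such $z'$ occur. Put $\Delta=\max_i(\ell_i^{K_t}-\ell_i)\ge0$. Lemma 4 gives
$$-(h-h')\cdot(\ell-\ell')\ge\Delta/2-O(1).$$
Since $\boldsymbol f^0\in\operatorname{range}K$ and $K_t\succeq\min(1,\|K\|^{-1})K$, both $|a\cdot\boldsymbol f^0|$ and $\|\mu\|$ are $O(\sqrt{a^{\mathsf T}K_ta})$. Lemma 3 now yields
$$0\ge[z,z']\ge a^{\mathsf T}K_ta+\delta\|a\|_1+\Delta/2-O\big(1+\sqrt{a^{\mathsf T}K_ta}\big).$$
So $a,\mu,\ell$ are bounded, and so are all parameters in (15). Also $\bar\lambda_i\ge1/(K_t)_{ii}$, because the other sites have nonnegative precision. Fixed points along a convergent sequence of $t$ therefore have a convergent subsequence, and its limit satisfies Definition 1 by continuity. The set of such $t$ is thus $[0,1]$. □

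## 6 A Globally Convergent Algorithm

In this section we show that one parallel QP sweep yields a hyperplane separating the current state from $z^\star$. Define, in the coordinate order $(\mu,\ell,a,h)$,
$$d(z)=\big(a^{\rm lo}-a^{\rm gl},\ \ h^{\rm gl}-h^{\rm lo},\ \ \mu^{\rm lo}-\mu^{\rm gl},\ \ \ell^{\rm gl}-\ell^{\rm lo}\big),$$
and let $R(z)=[z^{\rm lo},z]-[z^{\rm gl},z]$. With $\kappa(x)=x(e^{2x}-1)\ge0$, Eqn. (18) gives
$$R=\sum_i\Big[\lambda_i(\mu_i^{\rm gl}-\mu_i)^2+\bar\lambda_i(\mu_i^{\rm lo}-\mu_i)^2+h_i\,\kappa(\ell_i^{\rm gl}-\ell_i)+(1-h_i)\,\kappa(\ell_i^{\rm lo}-\ell_i)\Big].\tag{19}$$

**Algorithm 1** (Projective QP). Start from any state $z$ and repeat:

1. Form the sites and cavities by (15).
2. Compute the marginals of (1) and the $N$ projections (2).
3. Compute $d$ and $R$. Stop if $d=0$.
4. Add $(R/\|d\|^2)\,d$ to $(\mu,\ell,a,\operatorname{logit}h)$.

Step 2 is the work of one parallel QP sweep. The other steps cost $O(N)$.

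**Theorem 3.** *Under Assumption 1, and from every initial state, Algorithm 1 either stops at $z^\star$ or satisfies $\|z_k-z^\star\|\le C\varrho^k$ for all $k$. The constants $C<\infty$ and $\varrho<1$ depend on the model and the initial state.*

*Proof.* The function $H(z')=[z^{\rm gl},z']-[z^{\rm lo},z']$ is affine, because its quadratic terms cancel. Its gradient is $d$, and $H(z)=-R$. Since $z^\star$ is both global and local, Lemmas 3 and 4 give $H(z^\star)\ge0$. Therefore
$$d\cdot(z^\star-z)\ge R.\tag{20}$$
In particular, $d=0$ implies $R=0$. By (19), this means $\boldsymbol e(z)=0$ and $z=z^\star$.

With $\operatorname{kl}$ the KL divergence between Bernoulli distributions, let
$$\Psi(z)=\tfrac12\big\|(\mu,\ell,a)-(\mu^\star,\ell^\star,a^\star)\big\|^2+\sum_i\operatorname{kl}(h_i^\star\,\|\,h_i).$$
As a function of $(\mu,\ell,a,\operatorname{logit}h)$, it has gradient $z-z^\star$ and Hessian at most $I$. Taylor's formula and (20) give
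$$\Psi(z_{k+1})\le\Psi(z_k)-\frac{R(z_k)^2}{2\|d(z_k)\|^2}.\tag{21}$$

Since $0<h_i^\star<1$, the set $\{\Psi\le\Psi(z_0)\}$ is a compact set of states. On it, (18) and (19) give $\|d\|\le C_1\|\boldsymbol e\|$ and $R\ge c_1\|\boldsymbol e\|^2$. By Theorem 2, $\boldsymbol e$ has a single zero and its Jacobian there is invertible, so $\|\boldsymbol e(z)\|\ge c_2\|z-z^\star\|$ on this set. Also $\Psi$ is comparable to $\|z-z^\star\|^2$ there. Hence (21) gives $\Psi(z_{k+1})\le(1-c_3)\Psi(z_k)$ for some $c_3>0$. □

## 7 Variances at the Fixed Point

For a common cavity and a log-concave likelihood, Theorem 1(b) places the ratio of the QP variance to the EP variance in $[\frac45,1]$. In this section we show that no constant bound, upper or lower, holds at fixed points.

**Theorem 4.** *Fix $\gamma>0$ and $y_0\in\{\pm1\}$. Consider the probit likelihood and the zero-mean GP with kernel $\gamma\exp(-\|x-x'\|^2/2)$. There are datasets $\mathcal D_n$, with distinct inputs of growing number and dimension, that contain the observation $(0,y_0)$ and for which the posterior variance of $f(0)$ has the following limits:*

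| | exact | EP (every fixed point) | QP |
|---|---|---|---|
| $y_0=-1$ | $\gamma/(1+\gamma)$ | $\gamma/(1+\gamma)$ | $\gamma$ |
| $y_0=+1$ | $\gamma$ | $\gamma$ | $\gamma/(1+\gamma)$ |

*In both cases the exact and EP means of $f(0)$ tend to $+\infty$, and the QP mean tends to $-\infty$.*

QP's smaller variance at one site slightly biases the mean at a correlated site. The construction adds up many such biases at one input.

### 7.1 Review: Probit Updates

Let $M=\phi/\Phi$ and $W(k)=M(k)(k+M(k))=-(\log\Phi)''(k)$. Then $0<W<1$, with limits 1 at $-\infty$ and 0 at $+\infty$. For a cavity $\mathcal N(c_i,v_i)$, put $k_i=y_ic_i/\sqrt{1+v_i}$. The tilted mean and variance are (Rasmussen and Williams, 2006, Sec. 3.6)
$$c_i+v_ia_i\quad\text{and}\quad v_i-\frac{v_i^2W(k_i)}{1+v_i},\qquad\text{where }a_i=\frac{y_iM(k_i)}{\sqrt{1+v_i}}.$$
The EP update therefore returns $\lambda_i\in[0,1]$ and $|b_i|\le\sqrt{1+\gamma}\,\sup_k|M(k)+kW(k)|<\infty$. So EP has a fixed point, by Brouwer's theorem.

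A fixed point of either algorithm satisfies
$$c_i+v_ia_i=(Ka)_i,\qquad v_i=\big[(K^{-1}+\Lambda_{\setminus i})^{-1}\big]_{ii},\tag{22}$$
where $\Lambda_{\setminus i}$ is $\Lambda$ with its $i$th entry set to zero. Here $\lambda_i\ge0$ is a continuous function of $(c_i,v_i)$, and this function is the only difference between the algorithms. Since $a_i\mu_i\le W(k_i)\le1$, we also have $a^{\mathsf T}Ka\le N$.

### 7.2 Proof of Theorem 4

**(a) One correlated pair.** Take two positive labels, with prior variances $\gamma$ and small correlation $r>0$. Put $t=\gamma r/(1+\gamma)$, $\tilde a_i=\sqrt{1+\gamma}\,a_i$ and $M_0=\sqrt{2/\pi}$.

As $r\to0$, the vector $a$ stays bounded, so (22) gives $(c_i,v_i)\to(0,\gamma)$ uniformly over fixed points. Let $\sigma_0^2$ be the projected variance for this limiting cavity, and put
$$\theta=(1+\gamma)(\gamma-\sigma_0^2)/\gamma^2.$$
For EP, $\theta=M_0^2$. For QP, $\theta>M_0^2$, because the tilted distribution is not Gaussian.

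Eqn. (22) gives $v_1=\gamma-\gamma^2r^2/(\gamma+1/\lambda_2)$. Hence
$$w:=\frac{1+v_1}{1+\gamma}=1-\theta t^2+o(t^2),\qquad \tilde a_1=\frac1{\sqrt w}\,M\Big(\frac{t\tilde a_2+(1-w)\tilde a_1}{\sqrt w}\Big),$$
and likewise with the indices exchanged. Using $M(k)=M_0-M_0^2k+(M_0^3-M_0/2)k^2+O(k^3)$, we obtain
$$\tilde a_i=M_0-M_0^3t+\big[M_0^5-(\theta-M_0^2)\,M_0\,(M_0^2-\tfrac12)\big]t^2+o(t^2).$$

The exact counterpart of $a_i$ is $a^{\rm ex}=\frac12\partial_x\log\mathbb E[\Phi(f_1+x)\Phi(f_2+x)]$ at $x=0$. The bivariate orthant formula gives
$$\sqrt{1+\gamma}\,a^{\rm ex}=\frac{M_0}{1+M_0^2\arcsin t}=M_0-M_0^3t+M_0^5t^2+O(t^3).$$
Since $M_0^2>\frac12$, we can fix a small $r$ and constants $\bar a,\delta>0$ such that all fixed points of the pair satisfy
$$a_i^{\rm QP}\le\bar a-\delta,\qquad a_i^{\rm EP}\ge\bar a+\delta,\qquad a^{\rm ex}\ge\bar a+\delta.\tag{23}$$
For an isolated negative label, all three quantities equal $-a_*$, where $a_*=M_0/\sqrt{1+\gamma}$.

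**(b) The datasets.** Let $\rho=n^{-3/4}$ with $n$ large. Besides $(0,y_0)$, take $n$ positive pairs and $\lfloor2n\bar a/a_*\rfloor$ negative singletons, and call these *blocks*. Place the blocks in mutually orthogonal planes. Give every block input the norm $\sqrt{2\log(1/\rho)}$, and put the inputs of each pair at distance $\sqrt{2\log(1/r)}$.

The prior correlation is then $r$ within a pair, $\rho^2$ between blocks, and $\rho$ between a block and $f_0=f(0)$. We have $N=O(n)$, so $N\rho^2\to0$ while $n\rho\to\infty$.

**(c) The blocks decouple.** The distance in operator norm from $K$ to its block diagonal part is $O(\rho\sqrt N+N\rho^2)=o(1)$. Both matrices have eigenvalues bounded away from 0 and $\infty$. Hence the variance equations in (22) agree with those of isolated blocks up to a factor $1+o(1)$, uniformly in $\Lambda\succeq0$. In particular $v_0\to\gamma$.

The bound $a^{\mathsf T}Ka\le N$ gives $\|a\|=O(\sqrt N)$. For $j$ in a block, the contribution to $(Ka)_j$ from outside that block is therefore at most
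$$\gamma(\rho+\rho^2\sqrt N)\,\|a\|=o(1).$$
Summing $a_j\mu_j\le1$ over the block shows that its $a_j$, and hence its $c_j$, are uniformly bounded. Its $v_j$ lie in a fixed compact subset of $(0,\infty)$. Thus every limit point of block cavities solves the isolated equations.

It follows that (23), and the singleton value $-a_*$, hold up to $o(1)$ uniformly over blocks. So $\gamma\rho\sum_{j\ne0}a_j$ tends to $+\infty$ for EP and to $-\infty$ for QP. By (22),
$$c_0=\gamma\rho\sum_{j\ne0}a_j+(\gamma-v_0)\,a_0.$$
Since $|a_0|\le1+|c_0|$, the cavity mean $c_0$ has the same limits.

**(d) The exact marginal.** Given $f_0$, the blocks are independent under the prior, and each coordinate has mean $\rho f_0$. Integrating them out contributes a factor $e^{G_n(f_0)}$. Each block contributes a concave function of $\rho f_0$, by Prékopa's theorem, with second derivative at least $-2$, because $W<1$. So $-2N\rho^2\le G_n''\le0$. By (23),
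$$G_n'(0)\ge\rho\,(2n\delta-o(n))\to+\infty.$$

**(e) The limits.** The exact marginal of $f_0$ and its two tilted distributions all have the form $e^{-V_n(f)}\Phi(y_0f)$, with $V_n''\to1/\gamma$ uniformly. The slope $V_n'(0)$ tends to $-\infty$ in the exact and EP cases, and to $+\infty$ for QP. The curvatures are bounded, so the modes tend to $+\infty$, $+\infty$ and $-\infty$ respectively.

Center each density at its mode. The curvature of its negative logarithm converges pointwise to $1/\gamma$ if the mode has the sign of $y_0$, and to $1/\gamma+1$ otherwise. Uniform strong convexity gives a Gaussian dominating function. The centered laws therefore converge in $L^2$ Wasserstein distance to centered Gaussians with these precisions. The mean, the variance and the projection (2) are continuous in that distance, which proves the theorem. □

## 8 Conclusions

Under Assumption 1, QP defines a single approximate posterior, and Algorithm 1 computes it from any start using the operations of ordinary QP. Both facts follow from inequality (6), which takes the place of a free energy. The local variance reduction that motivated QP does not pass to fixed points: already for probit classification, a QP variance can exceed both the EP variance and the true one by an arbitrary factor. Explicit rates for Algorithm 1, and the $L^p$ projections with $p\ne2$, are not treated here.

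## A Differentiability and Nonsmooth Likelihoods

Tilt $\tilde q$ by $e^{\varepsilon f}$ with $f$ quadratic. Then $\dot\mu=\operatorname{Cov}(f,X)$ and $\dot F(x)=-\operatorname{Cov}(f,\mathbf 1_{X>x})$. Since $(\phi\circ\Phi^{-1})'=-\Phi^{-1}$, Eqn. (2) gives
$$\dot\sigma=\int\Phi^{-1}(F(x))\operatorname{Cov}(f,\mathbf 1_{X>x})\,dx,$$
where the integrand is zero if $F(x)\in\{0,1\}$. By Cauchy–Schwarz, the integrand is bounded in absolute value by
$$C\sqrt{\operatorname{Var}f}\;\big(F(1-F)\big)^{1/4}.$$
Because $U$ has an affine minorant, this bound has Gaussian tails, locally uniformly in the cavity. Dominated convergence justifies the differentiation and shows that the projection is $C^1$ in the cavity.

For general convex $U$, let $U_n$ be its Moreau envelope with parameter $1/n$, mollified symmetrically at scale $1/n$, plus $x^2/n$. The resulting tilted densities are regular with $\inf V''>\alpha$. The $U_n$ converge to $U$ almost everywhere and share an affine minorant. By the same bound, $\mu$, $\sigma$, $\operatorname{Var}X$, $\dot\mu$ and $\dot\sigma$ all converge.

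Thus (6), (14), $\alpha\sigma^2\le1$ and $\sigma^2\le\operatorname{Var}X\le(1+\omega)\sigma^2$ pass to the limit, with $\omega$ and $\vartheta$ computed from $\alpha\sigma^2$. If $\alpha\sigma^2=1$, then $\omega=0$, so $\tilde q$ is Gaussian with variance $1/\alpha$ and $U$ is affine. Otherwise $\vartheta<1$, and (14) gives Theorem 1(c).

## B Limits Used in Lemma 3

Fix the tilted mean $\mu\in J$.

**Large cavity precision.** As $\bar\lambda\to\infty$, Theorem 1 gives $\operatorname{Var}X\to0$. The mode $x_0$ of a unimodal law lies within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951), so $x_0\to\mu$. For some $p\in\partial U(x_0)$, the density of $\sqrt{\bar\lambda}\,(X-x_0)$ is proportional to
$$\exp\Big(-\frac{y^2}2-\Big[U\big(x_0+y/\sqrt{\bar\lambda}\big)-U(x_0)-p\,y/\sqrt{\bar\lambda}\Big]\Big).$$
The bracket is nonnegative. It tends to zero pointwise, because $U$ is Lipschitz near $\mu$. The rescaled law therefore converges to $\mathcal N(0,1)$ in Wasserstein distance, and $\bar\lambda\sigma^2\to1$.

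**Small cavity precision.** A log-concave density $g$ with mean 0 and variance 1 satisfies $|\log g(y)-\log g(0)|\le C|y|$ for $|y|\le1/9$, with $C$ universal (Lovász and Vempala, 2007, Theorem 5.14). Suppose that $\operatorname{Var}X\to\infty$ along a sequence $\bar\lambda\to0$. Then $\log\tilde q(x)-\log\tilde q(\mu)\to0$ for every real $x$. This makes $U$ a pointwise limit of affine functions, contrary to Assumption 1. Hence $\sigma^2\le\operatorname{Var}X$ stays bounded, and $\bar\lambda\sigma^2\to0$.
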